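# Near-Optimal Generalized Planning for Reversible Domains with Baggable Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized plan should solve a whole family of instances without being much longer than necessary on any of them. Dong et al. recently abstracted planning with baggable types into bounded qualitative numeric planning (BQNP), using one counter per bag of indistinguishable objects. Their solver is incomplete, and their guarantees do not concern plan length. In this paper, we give length guarantees for these abstractions when the instances are reversible, i.e., every action can eventually be undone. First, we give an approximation scheme. For a fixed abstraction and any $\varepsilon>0$, finitely many programs without nested loops solve every solvable reversible instance within a factor $1+\varepsilon$ of optimal. The plan for an instance is found in time polynomial in $1/\varepsilon$ and the logarithm of the bag sizes. Second, we study deterministic controllers that have unrestricted memory but see only which bags are empty. When all instances are reversible and solvable, we prove that the approximation ratio of such a controller on instances up to a computable size can be extended to all instances, losing a factor of only $1+\varepsilon$. Thus the best ratio attainable through the abstraction is computable to any precision, and a nearly best controller can be synthesized. Finally, we show that this ratio can be arbitrarily large, and that both results fail without reversibility.

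## 1 Introduction

Generalized planning (g-planning) asks for one plan that works for many instances. A standard approach is to solve an abstraction and refine its solution (Bonet and Geffner 2018; Cui, Liu, and Luo 2021). The abstract model is often qualitative numeric planning (Srivastava et al. 2011), where a policy sees only whether each numeric variable is zero.

Dong et al. (2025) automated this approach for proper baggable domains. They count bags of indistinguishable tuples of objects, obtain a BQNP problem whose counters change by one, and prove the abstraction sound and complete. Since BQNP is undecidable, they use an incomplete solver. Their work raises two questions about plan quality. Can a generalized plan be nearly optimal on all instances at once? And how much is lost by seeing only which bags are empty?

Most guarantees in g-planning concern correctness. Hu and Levesque (2010) showed that finitely many tests establish correctness for one-dimensional problems, and Stein et al. (2026) generate plans with machine-checked proofs that they solve all instances. For plan length, Helmert, Mattmüller, and Röger (2006) classified the approximability of benchmark domains one at a time. Chen et al. (2025) learn rules that preserve optimal plans when used to prune search, assuming that goals can be achieved independently and that solving them one by one can be optimal. The latter assumption fails already in Gripper, where balls share trips.

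In this paper, we answer both questions for reversible domains, which include Gripper, Ferry and Logistics. As in Dong et al., the non-baggable objects are fixed and the bag sizes vary. Plan length is the number of abstract actions, each of which is refined to one ground action.

- If a plan may read the bag sizes, it can be within $1+\varepsilon$ of optimal on every solvable reversible instance, with no additive error. For a fixed abstraction, we compute it in time polynomial in $1/\varepsilon$ and the logarithm of the bag sizes. The algorithm also recognizes the unsolvable reversible instances (Theorem 1).
- If a deterministic controller sees only which bags are empty, and all instances are reversible and solvable, then instances up to a computable size determine the best possible ratio to within $1+\varepsilon$. A controller for those instances can be converted into one for all instances, using unbounded memory (Theorem 2).

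We know of no earlier approximation scheme for g-planning that covers such a class of domains.

Our proofs draw on several earlier ideas. For reversible Petri nets, Leroux and Sutre (2005) showed that runs without nested loops suffice, and Leroux (2019) bounded distances linearly. Neither result gives a ratio near one. We separate large from small counters as Rackoff (1978) did, and raise counters before a long run and lower them afterwards as Kosaraju (1982) did. Repeating short cycles to approach a lower bound is familiar in scheduling (Sevast'janov 1994; Bertsimas and Gamarnik 1999). Günther et al. (2013) introduced the approximation of an optimal competitive ratio by a finite computation, for online scheduling.

## 2 Preliminaries

### 2.1 Baggable Types and Counter Problems

**Definition 1.** A *counter problem* is a tuple $\langle d,Ops,x^0,U,Z\rangle$, whose states are the vectors in $\mathbb N^d$.

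- Each action in $Ops$ requires some counters to be positive and adds a vector from $\{-1,0,1\}^d$. It decreases only counters that it requires to be positive.
- $x^0\in\{0,1\}^d$, and $U$ is a set of counters on which $x^0$ is $1$. The *instances* are the states that are positive on $U$ and agree with $x^0$ elsewhere.
- The *goal states* are those in which all counters in $Z$ are zero.

The abstractions of Dong et al. have this form. Their numeric preconditions only say that a bag is nonempty, and their numeric goals only say that a bag is empty. We encode a Boolean variable by two counters with sum one, and split an action into cases if it sets a variable without testing it. When every applicable ground action refines an abstract one, optimal lengths at the two levels coincide. This holds in the example below and in every domain with one baggable type.

A *word* is a sequence of actions, and $e(w)$ is the total effect of a word $w$. We write $\|\cdot\|$ for the maximum norm, and compare vectors coordinatewise. The length of a shortest word leading from $x$ to $y$ is $\mathrm{dist}(x,y)$, and $\mathrm{opt}(x)$ is the least distance from $x$ to a goal state. Whether a word of length $\ell$ is executable from $x$ depends only on the values $\min(x_i,\ell)$.

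**Definition 2.** A state $x$ is *reversible* if it can be reached again from every state reachable from it.

All states reachable from a reversible state are reversible.

**Example 1 (Gripper).** A robot with $g$ grippers must move $n$ balls from its room to another. There are counters for the balls in each room, the carried balls and the free grippers, and two for the robot's position. Every instance is reversible. Each ball needs a pick and a drop, and $\lceil n/g\rceil$ outward trips are needed, so
$$\mathrm{opt}=2n+2\lceil n/g\rceil-1 .$$
Thus a small bag can affect the leading term of the cost.

### 2.2 Flat Plans and Qualitative Controllers

**Definition 3.** A *flat plan* is a word $w_1^{m_1}\cdots w_r^{m_r}$, with exponents written in binary. Its *shape* is $(w_1,\dots,w_r)$, and the size of the shape is $\sum_j|w_j|$. A *flat generalized plan* is a finite set of shapes. On an instance, it executes a shortest solution having one of these shapes.

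For $m\ge1$, the word $w^m$ is executable from $y$ iff $w$ is executable from both $y$ and $y+(m-1)e(w)$. Hence the cost of a flat generalized plan is a Presburger-definable function of the instance, and so is a suitable choice of exponents.

**Definition 4.** A *qualitative controller* chooses each action deterministically from the *history*, which records the earlier actions and which counters were zero at each time. It stops at a goal state. It has *ratio* $\rho\ge1$ on a set of instances if it solves each instance $x$ of the set within $\rho\cdot\mathrm{opt}(x)$ steps. We write $\rho^*$ for the infimum of the ratios attainable on all instances, and $\rho_N$ for the infimum on instances with $\|x\|\le N$.

BQNP policies are the memoryless qualitative controllers.

### 2.3 Known Results

**Fact 1** (Leroux 2019). There is an integer $C\ge1$, computable from the actions, such that $\mathrm{dist}(x,y)\le C\|x-y\|$ whenever $x$ and $y$ are reachable from each other.

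**Fact 2** (Rackoff 1978). There is a number $c_0$, computable from the actions, with the following property. If a given set of counters can be made simultaneously at least $R$ from some state, this can be done within $(R+1)^{c_0}$ steps.

**Fact 3** (Steinitz lemma; Grinberg and Sevast'yanov 1980). Vectors in $\mathbb Z^d$ of norm at most $B$ and with sum zero can be ordered so that all partial sums have norm at most $dB$. By cutting at equal partial sums, they can be partitioned into zero-sum parts of at most $(2dB+1)^d$ vectors each.

**Fact 4** (Eisenbrand and Weismantel 2020). An integer program with nonnegative variables and a fixed number of equations can be solved in time polynomial in its encoding length and the largest absolute entry of its matrix.

## 3 Our Approximation Method

In this section, we separate the counters that can be made large from those that vary little. The latter form a small graph, and we rearrange the cycles of an optimal plan in this graph into a flat plan.

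We fix a counter problem and a rational $\varepsilon\in(0,1]$. The letter $K$ denotes a bound that is polynomial in $1/\varepsilon$, where the polynomial is computable from the actions. It may change between occurrences and never depends on the state.

### 3.1 Large and Small Counters

For a state $z$ and a set $I$ of counters, consider the words that are executable from $z$ when preconditions on $I$ are ignored. Their effects outside $I$ are the nodes of a graph $H(z,I)$. Its edges are the actions whose preconditions outside $I$ hold at the node. Every execution from $z$ traces a walk from the node $0$.

For an integer $B\ge1$, let
$$b=(2dB+1)^d,\qquad E=(C+1)bB,\qquad k=\lceil E/\varepsilon\rceil,\qquad M(B)=kbB+E .$$

**Proposition 1.** There is $T\le K$ such that from any state $x$ we can compute a word $u$, a set $I$ and a number $B$ with these properties:

1. $|u|,B\le T$, and $u$ leads from $x$ to a state $z$;
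2. $z_i\ge M(B)+B$ for all $i\in I$;
3. $H(z,I)$ has at most $B$ nodes.

The time needed is polynomial in $1/\varepsilon$ and the bit length of $x$. Moreover, $u$, $I$, $B$ and $H(z,I)$ depend only on the values $\min(x_i,T)$.

*Proof.* Let $B_d=1$, $R_j=M(B_j)+B_j$ and $B_{j-1}=R_j^d$. Start with $z=x$ and $I=\emptyset$. We maintain $z_i\ge R_j$ for $i\in I$, where $j=|I|$.

Search $H(z,I)$ breadth first. If it has at most $B_j$ nodes, stop with $B=B_j$. This happens at the latest when $j=d$. Otherwise we find $B_j+1$ nodes within depth $B_j$. Some counter outside $I$ takes more than $R_{j+1}$ values at these nodes. Move $z$ along a shortest path to the one where this counter is largest, and add the counter to $I$. The path is executable, and the new counter ends at least at $R_{j+1}$. The old counters in $I$ remain at least $R_j-B_j\ge B_j\ge R_{j+1}$.

The procedure uses only the effects and executability of words of length at most $T=\sum_j(B_j+1)$ from $x$. This gives the last claim. ∎

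For Example 1 with many balls and two grippers, $I$ consists of the two room counters and the graph has six nodes.

### 3.2 Cycles and Blocks

Let $x$ be reversible, and take $u,z,I,B$ from Proposition 1. Write $H=H(z,I)$ and $M=M(B)$. A state is *interior* if it agrees with $z$ outside $I$ and is at least $M$ on $I$. A *loop* is a closed walk at $0$ of length at most $M$. Every loop is executable from every interior state.

Each node $q$ of $H$ is reached from $z$ by an executable word of length at most $B$. By reversibility and Fact 1, this word can be undone in $CB$ steps. So there is a closed walk $\tau_q$ from $0$ through $q$ with effect zero and length at most $(C+1)B$. In particular, $H$ is strongly connected.

By a *cycle* we mean a simple cycle of $H$. The effect and length of a multiset of cycles are obtained by summing. Let $L$ be the set of effects of such multisets. For $p\in L$, let $\nu(p)$ be the least length of a multiset with effect $p$. Then $\nu$ is subadditive. A closed walk decomposes into cycles, so its effect $p$ lies in $L$ and its length is at least $\nu(p)$.

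A *block* is a nonempty multiset of at most $b$ cycles. A vector is *conformal* to $p$ if each of its nonzero entries has the same strict sign as that entry of $p$.

**Proposition 2.** $L$ is a group. Every multiset of cycles with effect $p$ can be partitioned into blocks with effects conformal to $p$. Moreover, for every $p\in L$:

(a) $\nu(p)\le K\|p\|$.

(b) For every real $\lambda>0$, there is $p^\lambda\in L$ with $\nu(p^\lambda)\le\lambda\nu(p)$ and $\|p^\lambda-\lambda p\|\le K$.

(c) If $s\ge1$ and $z+p\ge-s$, there is $g\in L$ such that $z+g$ is interior and $\|g-p\|\le Ks$.

*Proof.* Inserting a cycle through $q$ into $\tau_q$ gives a loop, which is executable from $z$. Undoing it gives a closed walk with the opposite effect. Thus $L$ is a group.

Given a multiset with effect $p$, add to its cycle effects $|p_i|$ copies of the $i$-th unit vector, with sign opposite to $p_i$, for each $i$. Partition the resulting zero-sum multiset by Fact 3 and remove the added vectors. The nonempty parts are the required blocks.

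(a) Discard the blocks of effect zero. At most $d\|p\|$ blocks remain, each of length at most $bB$.

(b) In a multiset of length $\nu(p)$, we may assume that cycles with equal effects are equal. There are then at most $(2B+1)^d$ distinct cycles. Replace each multiplicity $m$ by $\lfloor\lambda m\rfloor$.

(c) For each $i\in I$, delete $\lceil s\rceil+M$ blocks that decrease counter $i$, or all of them if there are fewer. Let $g$ be the remaining effect. By conformality, either $g_i\ge0$ or $g_i\ge p_i+s+M$. In both cases $z_i+g_i\ge M$. ∎

**Proposition 3.** Let $p\in L$, and let $y$ and $y+p$ be interior. There is a flat plan from $y$ to $y+p$ of length at most $(1+\varepsilon)\nu(p)+K$, whose shape consists of loops with effects conformal to $p$.

*Proof.* Partition a multiset with effect $p$ and length $\nu(p)$ into conformal blocks. We may assume that blocks with equal effects are equal, so at most $K$ distinct blocks occur.

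For a block $\beta$ and $1\le j\le k$, define a word $w_{\beta,j}$ as follows. For each cycle $\gamma$ of $\beta$, take a node $q$ on $\gamma$ and insert $j$ copies of $\gamma$ into $\tau_q$. Concatenate the results. This word has the effect of $j$ copies of $\beta$ and is longer than them by at most $E$. Its length is at most $kbB+E=M$, so it is a loop.

If $\beta$ occurs $m$ times, use $w_{\beta,k}$ exactly $\lfloor m/k\rfloor$ times, and one more loop for any remainder. The overhead of $w_{\beta,k}$ is at most $E\le\varepsilon k$, which is at most $\varepsilon$ times the length that it replaces. The remainders add at most $K$.

By conformality, every state between two loops lies coordinatewise between $y$ and $y+p$. It is therefore interior, and the plan is executable. ∎

**Proposition 4.** For every $y$ reachable from $x$, there are an interior state $z'$ and a word $v$ from $z'$ to $y$ such that $|v|\le K$, $z'-z\in L$ and $\nu(z'-z)\le\mathrm{dist}(x,y)+K$.

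*Proof.* The state $z$ is reachable from $y$. By Fact 2, all counters in $I$ can be raised to $M+B$ within $K$ steps from $y$. A path of at most $B$ further steps to the node $0$ gives an interior state $z'$. Fact 1 supplies $v$, and also a word of length at most $K$ from $z$ to $x$. Going from $z$ to $x$, then optimally to $y$, and then to $z'$ traces a closed walk of length at most $\mathrm{dist}(x,y)+K$. ∎

### 3.3 The Approximation Scheme

**Theorem 1.** Fix a counter problem. Given a reversible state $x$ in binary and a rational $\varepsilon\in(0,1]$, we can decide whether $x$ is solvable and, if so, compute a flat plan of length at most $(1+\varepsilon)\mathrm{opt}(x)$. The running time is polynomial in $1/\varepsilon$ and the input length. The size of the shape is bounded by a computable polynomial in $1/\varepsilon$, independently of $x$.

*Proof.* Compute $u,z,I,H$ by Proposition 1. Suppose first that $x$ is solvable. Applying Propositions 4 and 3 to a nearest goal state gives a solution
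$$u\,w_1^{m_1}\cdots w_r^{m_r}\,v \tag{1}$$
of length at most $(1+\varepsilon)\mathrm{opt}(x)+K$. Here the $w_j$ are loops with effects in a common closed orthant, they end at an interior state $z'$, and $|v|\le K$. Fix such a $K\ge M$. We show how to find a shortest solution of this form.

Words of length at most $\ell$ have at most $(2\ell+1)^d$ effects. So breadth-first search finds, in polynomial time, one shortest loop for each effect that a loop can have.

Classify the interior states by the values $\min(z'_i,K+1)$ for $i\in I$. There are polynomially many classes, and the states in a class have the same solutions of length at most $K$. For each class, find a shortest such solution $v$, if there is one.

For each class with a solution and each closed orthant, minimize $\sum_j m_j|w_j|$ over the chosen loops in that orthant, subject to $z+\sum_jm_je(w_j)$ lying in the class. With slack variables, this is an integer program with at most $d$ equations and matrix entries of absolute value at most $M$. Fact 4 applies. Every feasible solution gives an executable plan, since the states between loops lie between two interior states.

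Finally, search breadth first for a solution of length at most $K/\varepsilon$. If there is one, return it, as it is optimal. Otherwise return the shortest solution of form (1), or report that $x$ is unsolvable if there is none. In this case $K<\varepsilon\,\mathrm{opt}(x)$, so the ratio is at most $1+2\varepsilon$. Run the algorithm with $\varepsilon/2$ in place of $\varepsilon$. ∎

**Corollary 1.** For every counter problem and rational $\varepsilon>0$, we can compute a flat generalized plan that is within $1+\varepsilon$ of optimal on every solvable reversible instance.

*Proof.* Take all shapes up to the size bound of Theorem 1. ∎

For Example 1, it suffices to carry $\min(g,\lceil1/\varepsilon\rceil)$ balls on every trip but the last.

## 4 Near-Best Qualitative Controllers

In this section, all instances are reversible and solvable. We construct a controller that imitates, at a larger scale, the behavior of a given controller on a small instance.

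### 4.1 Scaling Instances

**Proposition 5.** There is a computable constant $A$, independent of $\varepsilon$, with the following property. Let $x$ be reversible, and let $Y$ be a set of counters that are all zero in some state reachable from $x$. Then such a state can be reached within $A\max_{i\in Y}x_i$ steps.

*Proof.* Let $m=\max_{i\in Y}x_i$. We may assume $m\ge1$. Apply Proposition 4 with $\varepsilon=1$ to a state that is zero on $Y$, and split $z'-z$ into conformal blocks.

For each $i\in Y$, keep all blocks that change counter $i$. There are at most $|z'_i-z_i|\le m+K$ of them. For each other counter, keep $|v|$ blocks that change it, or all of them if there are fewer. Let $p$ be the effect of the blocks kept.

The state $z+p$ lies between $z$ and $z'$, so it is interior, and it is reachable by Proposition 3. It agrees with $z'$ on $Y$, and $(z+p)_i\ge\min(z'_i,|v|)$ for every $i$. Thus $v$ is executable from it and empties $Y$. By Fact 1, $\mathrm{dist}(x,z+p)+|v|\le Km$. ∎

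We call states $x$ and $x'$ *alike* if $\min(x_i,T)=\min(x'_i,T)$ for all $i$, with $T$ from Proposition 1.

**Proposition 6.** There is $K_1$ with $1\le K_1\le K$ such that the following holds. Let $x,x'$ be reversible and alike. Let $\lambda>0$ and $s\ge\max(1,\lambda)$ satisfy $x\ge\lambda x'-s$. Then there is a map $\Phi$ from the states reachable from $x'$ to those reachable from $x$ such that
$$\|(\Phi(y)-x)-\lambda(y-x')\|\le K_1s,$$
$$\mathrm{dist}(\Phi(y_1),\Phi(y_2))\le(1+\varepsilon)\lambda\,\mathrm{dist}(y_1,y_2)+K_1s .$$

*Proof.* Proposition 1 gives the same $u,I,B,H$ for $x$ and $x'$, and hence the same $L$ and $\nu$. Let $z=x+e(u)$.

Given $y$, follow a word from $x'+e(u)$ to $y$, and then a shortest path of $H$ to $0$. The effect $p_y$ of this closed walk lies in $L$ and is within $K$ of $y-x'$. By Proposition 2(b), $p_y^\lambda$ is within $Ks$ of $\lambda(y-x')$. Since $x+\lambda(y-x')\ge-s$, we get $z+p_y^\lambda\ge-Ks$. Proposition 2(c) gives $g_y\in L$ within $Ks$ of $p_y^\lambda$ such that $z+g_y$ is interior. Set $\Phi(y)=z+g_y$. This state is reachable by Proposition 3 and satisfies the first inequality.

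For the second, extend a shortest word from $y_1$ to $y_2$ to a closed walk, using at most $B$ steps. Its effect $q\in L$ is within $B$ of $y_2-y_1$, and $\nu(q)\le\mathrm{dist}(y_1,y_2)+B$. The vector $g_{y_2}-g_{y_1}-q^\lambda$ belongs to $L$ and has norm at most $Ks$. By Proposition 2(a) and (b),
$$\nu(g_{y_2}-g_{y_1})\le\lambda\,\mathrm{dist}(y_1,y_2)+Ks .$$
Now apply Proposition 3. ∎

### 4.2 Acting with Zero Tests

A controller can record its *displacement*, the total effect of its actions so far. A counter is *known* if it is outside $U$ or has been seen at zero. The controller can then calculate its initial and current values.

A word is *plausible* if it is executable when all unknown counters are regarded as infinite. This is the freespace assumption of robot navigation (Koenig, Tovey, and Smirnov 2003). Every executable word is plausible. If a plausible word gets stuck, a further counter has become known, so this happens at most $d$ times.

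**Proposition 7.** There is a computable constant $\kappa\ge1$, independent of $\varepsilon$, such that for $s\ge1$ a qualitative controller can perform each of the following in at most $\kappa s$ steps.

- *Return*: go back to a state visited at most $s$ steps ago.
- *Sense$(s)$*: make known every counter that is at most $s$ and is zero in some reachable state, and end in the starting state.
- *Finish$(s)$*: reach the goal if all counters in $Z$ are at most $s$, and otherwise reach the goal or end in the starting state.

*Proof.* For Return, try a shortest plausible word with the required effect. By Fact 1, its length is at most $Cs$. If it gets stuck, repeat with $(C+1)s$ in place of $s$. At most $d+1$ tries are needed.

For Sense, take each unknown counter $i$ in turn. Try a plausible word of length at most $As$ that decreases $i$ the most, and Return. Repeat if the word got stuck and $i$ is still unknown. If $i$ is at most $s$ and can reach zero, Proposition 5 shows that the chosen word decreases it by at least its value. So $i$ becomes known. There are at most $2d$ tries in all.

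For Finish, perform Sense$(s)$, and stop if some counter in $Z$ is unknown or exceeds $s$. Otherwise, repeatedly try a shortest plausible word that empties $Z$. Its length is at most the distance to the goal. This distance is initially at most $As$, and each failed try multiplies it by at most $C+1$. ∎

Since $\mathrm{opt}(x)\ge\max_{i\in Z}x_i$, performing Finish$(1)$, Finish$(2)$, Finish$(4)$, and so on gives a controller with ratio $\rho_0=4\kappa$.

Now let $\sigma$ be a controller with ratio $\rho$ on the instances with $\|x\|\le N$. For fewer than $N$ steps, any instance $x'$ gives the same observations as its truncation $\min(x',N)$. So histories of $\sigma$ of length less than $N$ are defined on all instances. If such a history on $x'$ has length $t$, then
$$t\le\rho\cdot\mathrm{opt}(x'). \tag{2}$$
This is clear if $\mathrm{opt}(x')\ge t$. Otherwise, an optimal plan for $x'$ has fewer than $N$ steps and also solves the truncation, where the ratio of $\sigma$ applies.

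Let $x$ be the actual instance. If some counters in $U$ are zero in no reachable state, raising their initial values changes neither the executable words nor the observations. In analyzing any finite part of a run, we therefore take these values to be as large as needed.

**Definition 5.** Let $\lambda\ge1$ be an integer and $s\ge\lambda$. A controller on $x$ *tracks* a history $h$ with scale $\lambda$ and tolerance $s$ if it stores $h$ and there is an instance $x'$ such that:

1. $h$ is a history of $\sigma$ on $x'$, the instances $x,x'$ are alike, and $\|x-\lambda x'\|\le s$;
2. the controller can calculate each $x'_i$ from $x_i$, and every counter that is zero somewhere in $h$ is known;
3. its displacement is within $K_1s$ of $\lambda$ times the displacement of $h$.

Sensing after every imitated step would cost a constant factor. We avoid this by sensing only where some counter is lowest.

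**Proposition 8.** There is $K_2\le K$ with the following property. Suppose a controller tracks $h$, and $|h|+D<N$. It can extend $h$ by the next $D'$ steps of $\sigma$ on $x'$, where $D'=D$ unless $\sigma$ reaches the goal sooner, and track the result with the same $x',\lambda,s$. If $j$ counters become known meanwhile, this takes at most
$$(1+\varepsilon)\lambda D'+K_2s+jK_2(\lambda D+s)$$
steps.

*Proof.* We describe one attempt. Obtain $\hat x'$ from $x'$ by setting every unknown counter to a sufficiently large number $\Omega$. Obtain $\hat x$ from $x$ by setting the same counters to $\lambda\Omega$. These are alike instances with $\hat x\ge x$ and $\|\hat x-\lambda\hat x'\|\le s$. By condition 2, $h$ is a history on $\hat x'$, and the controller can calculate its continuation there.

Calculate this continuation for $D$ steps or until the goal, and let $\delta_t$ be its displacement at time $t$. Mark its last time. Also mark, for each unknown counter, a time in the continuation at which that counter is least. For each marked time $t$ in order, try a shortest plausible word that brings the actual displacement within $K_1s$ of $\lambda\delta_t$, and then perform Sense$((K_1+1)s)$. If any counter becomes known, Return to the start of the attempt and begin a new one.

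To bound the cost, apply Proposition 6 to $\hat x$ and $\hat x'$. The actions executed so far are also executable from $\hat x$. They lead to a state within $2K_1s$ of the $\Phi$-image of the last state imitated. If the next marked time is $\ell$ steps later, Fact 1 and Proposition 6 give a suitable word of length at most $(1+\varepsilon)\lambda\ell+(2C+1)K_1s$. This word is executable in $\hat x$, hence plausible. There are at most $d+1$ marked times. So the completed attempt costs at most $(1+\varepsilon)\lambda D'+Ks$. There are at most $j$ abandoned attempts, each costing at most $K(\lambda D+s)$.

It remains to show that the continuation in the completed attempt is correct for $x'$. Let $i$ be an unknown counter that can reach zero, and let $t$ be its marked time. Sense did not reveal $i$, so its actual value then exceeded $(K_1+1)s$. Hence $x_i+\lambda\delta_{t,i}>s$, and so $x'_i+\delta_{t,i}>0$. By the choice of $t$, counter $i$ is positive in $x'$ throughout the continuation. The same holds if $i$ cannot reach zero, because $x'_i\ge(x_i-s)/\lambda$ is then large. Since $x'$ and $\hat x'$ agree on the known counters, induction on time shows that they give the same history. ∎

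### 4.3 From Small Instances to All Instances

The imitation must stop before the history has length $N$. We will cut the history back to an earlier point that looks the same up to scale, and enlarge the scale to compensate.

**Theorem 2.** Consider a counter problem whose instances are all reversible and solvable. For every rational $\varepsilon\in(0,1]$, we can compute $N$ such that any qualitative controller with ratio $\rho$ on the instances with $\|x\|\le N$ can be converted into one with ratio $(1+\varepsilon)\rho$ on all instances. For a fixed problem, $N\le2^{\mathrm{poly}(1/\varepsilon)}$.

*Proof.* Let $\sigma$ be the given controller. We may assume $\varepsilon\le1/2$. We may also assume $\rho\le\rho_0$, since otherwise the controller after Proposition 7 suffices.

*Parameters.* We enlarge $K_2$ so that $K_2\ge\kappa(K_1+1)$ and so that, whenever the controller tracks a history,
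$$\lambda\,\mathrm{opt}(x')\le(1+\varepsilon)\,\mathrm{opt}(x)+K_2s. \tag{3}$$
To obtain (3), apply Proposition 6 with $x$ and $x'$ exchanged, scale $1/\lambda$ and tolerance $s/\lambda$. By Fact 1, $\Phi(x)$ is at distance at most $CK_1s/\lambda$ from $x'$. If $y$ is a goal state nearest to $x$, the counters in $Z$ are at most $(K_1+1)s/\lambda$ in $\Phi(y)$. Going from $x'$ to $\Phi(x)$, then to $\Phi(y)$, and then to the goal by Proposition 5 gives (3).

Let $W=\lceil dK_2/\varepsilon\rceil$, and let $\eta$ be given by
$$2\eta K_2(W+d+\rho_0)=\varepsilon .$$
Let $S$ be the least multiple of $W$ with $S\ge T/\eta$. We call the times $S,2S,4S,\dots$ *checkpoints*.

Consider the prefix of a history up to a checkpoint $c$. Let $\delta$ be its displacement. Let $F$ consist of the counters outside $U$ and those that are zero somewhere in the prefix. There is a least instance $a$ producing the prefix. The instances producing it are exactly those that equal $a$ on $F$ and are at least $a$ elsewhere. We have $\delta/c\in[-1,1]^d$ and $a/c\in[0,2]^d$.

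Two checkpoints of a history are *close* if they have the same $F$ and their vectors $(\delta,a)/c$ are within $\eta$ of each other. Among any $J+1$ checkpoints, where $J=2^d\lceil2/\eta\rceil^{2d}$, two are close. Set $N=2^JS+1$. Algorithm 1 gives the new controller.

> **Algorithm 1: Rescaling Controller**
>
> 1. Execute $\sigma$ for $S$ steps. Let $h$ be the history, and set $\lambda\gets1$.
> 2. Set $c\gets|h|$ and $s\gets2\eta\lambda c$.
> 3. Extend $h$ to length $2c$ by $W$ applications of Proposition 8 with $D=c/W$. If $h$ reaches the goal, perform Finish$((K_1+1)s)$ and stop.
> 4. If $2c$ is close to an earlier checkpoint $c'$ of $h$, cut $h$ back to length $c'$ and set $\lambda\gets2c\lambda/c'$.
> 5. Go to line 2.

At line 2, no two checkpoints of $h$ are close. Thus $|h|\le2^JS<N$ at all times. The scale is always a power of two. We call $\lambda|h|$ the *clock*, and one pass through lines 2–4 a *stage*. A full execution of line 3 doubles the clock, and line 4 preserves it. Also, $|h|\ge S\ge T/\eta$ ensures that $s\ge\lambda$.

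*Tracking is maintained.* After line 1, take $x'=x$. Line 3 maintains tracking by Proposition 8. Let $\Theta$ be the clock at line 4. The old tolerance is $\eta\Theta$ and the next is $2\eta\Theta$. If there is no cut, keep $x'$.

Otherwise, let $\lambda'$ be the new scale. Let $a$ and $a'$ be the least instances at the checkpoints $2c$ and $c'$. Closeness gives $\|\lambda a-\lambda'a'\|\le\eta\Theta$. Define the new small instance by
$$x''_i=\begin{cases}x'_i&\text{if } i\in F,\\ \max\{a'_i,\ \lfloor x_i/\lambda'\rfloor,\ \min(x_i,T)\}&\text{if } i\notin F.\end{cases}$$
It produces the shortened history, and condition 2 of Definition 5 holds. The instances $x''$ and $x$ are alike: if $x_i<T$, then $a'_i\le x'_i=x_i$ and so $x''_i=x_i$, while $x_i\ge T$ implies $x''_i\ge T$.

For $i\in F$, we have $x''_i=a'_i=a_i=x'_i$, so $|x_i-\lambda'x''_i|\le2\eta\Theta$. For $i\notin F$, the same bound follows from
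$$\lambda'a'_i\le\lambda x'_i+\eta\Theta\le x_i+2\eta\Theta
\qquad\text{and}\qquad
\lambda'\le\lambda'T\le\Theta T/S\le\eta\Theta .$$
Finally, the cut changes the scaled displacement of $h$ by at most $\eta\Theta$. The error in condition 3 is then at most $(K_1+1)\eta\Theta\le2K_1\eta\Theta$, as required.

*The clock is bounded.* Let $\Theta$ be any value of the clock during the stages. Then $s\le2\eta\Theta$. By (2) and (3),
$$\Theta\le\rho(1+\varepsilon)\mathrm{opt}(x)+2\eta\rho K_2\Theta\le\rho(1+\varepsilon)\mathrm{opt}(x)+\varepsilon\Theta. \tag{4}$$
Since the clock doubles in each full stage, there are finitely many stages. When $h$ reaches the goal, conditions 1 and 3 show that the actual counters in $Z$ are at most $(K_1+1)s$. So Finish succeeds.

*The cost is close to the clock.* If the goal is reached in line 1, the cost is at most $\rho\cdot\mathrm{opt}(x)$ by (2). Otherwise, a stage starting at clock $\Theta$ costs at most $1+\varepsilon$ times the advance of the clock, plus
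$$WK_2s+dK_2(\Theta/W+s)\le2\varepsilon\Theta .$$
Reaching the actual goal in the middle of a stage only shortens the run. Let $\Theta^*$ be the final clock. The starting clocks of all stages sum to at most $2\Theta^*$, and Finish costs at most $K_2s\le\varepsilon\Theta^*$. So the total cost is at most $(1+6\varepsilon)\Theta^*$. By (4), the ratio is at most
$$\frac{(1+6\varepsilon)(1+\varepsilon)}{1-\varepsilon}\,\rho .$$
Carrying out the construction with $\varepsilon/20$ in place of $\varepsilon$ proves the theorem. ∎

**Corollary 2.** If all instances are reversible and solvable, then $\rho^*$ can be computed to any precision. For every rational $\varepsilon>0$, we can synthesize a qualitative controller with ratio $(1+\varepsilon)\rho^*$ on all instances.

*Proof.* Theorem 2 gives $\rho_N\le\rho^*\le(1+\varepsilon)\rho_N$. We have $\rho_N\le\rho_0$, and $\mathrm{opt}(x)\le AN$ when $\|x\|\le N$. So we can find $\rho_N$, and a controller attaining it, by examining the finitely many decision trees of depth at most $\rho_0AN$. Apply Algorithm 1 to this controller. ∎

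## 5 Limits of the Results

In this section, we show that $\varepsilon$ cannot be removed from Corollary 1, that qualitative observation can be costly, and that both theorems need their reversibility assumption.

**Proposition 9.** No flat generalized plan is optimal on all instances of Gripper.

*Proof.* By Example 1, its cost would make $\lceil n/g\rceil$ Presburger-definable. Since $gm$ is the largest $n$ with $\lceil n/g\rceil=m$, multiplication would be definable, which is impossible. ∎

The remaining examples use finitely many control states, encoded by Boolean variables. Each action moves at most one object, as in a domain with one baggable type. An action *of cost* $\Gamma$ abbreviates that action followed by $\Gamma-1$ forced idle steps.

**Proposition 10.** For every integer $\Gamma\ge1$, there is a counter problem whose instances are all reversible and solvable and for which $\rho^*\ge\Gamma/6$.

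*Proof.* Two bags $P$ and $Q$ must be emptied by delivering their objects, and the control must end in its idle state. From that state, one may start a three-step sequence delivering from $P,P,Q$, or one delivering from $Q,Q,P$. Each step costs one. A single delivery from either bag is also possible in the idle state, at cost $\Gamma$. Each of these actions has an inverse of cost $\Gamma$.

The instances $(2n,n)$ and $(n,2n)$ both have solutions of length $3n$. Let $p$ and $q$ be the net numbers delivered from $P$ and $Q$. A controller behaves identically on the two instances until $p$ or $q$ reaches $n$. By symmetry, suppose that $q$ does so first, and consider the instance $(2n,n)$.

Let $\psi=2q-p+o$. The offset $o$ is $1$ after the first step of $P,P,Q$, is $2$ after its second step, is $-1$ after the second step of $Q,Q,P$, and is $0$ otherwise. No forward step of either sequence decreases $\psi$, and every action changes it by at most two. When $q$ first reaches $n$ we have $\psi\ge n$, and at the goal $\psi=0$. Thus at least $n/2$ actions of cost $\Gamma$ are needed. ∎

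**Proposition 11.** For every $\rho\ge1$, there is a counter problem, not reversible, whose instances are all solvable and for which no flat generalized plan is within a factor $\rho$ of optimal.

*Proof.* There are $n$ jobs, $f$ units of fuel, and bags $X_0,X_1$. The control starts in phase $0$. In phase $i\in\{0,1\}$, a two-step sequence moves one job and one object of $X_i$ into $X_{1-i}$. Changing the phase uses up a unit of fuel. A job can also be discarded at cost $\Gamma>6\rho$. The goal is to have no job left and no sequence unfinished.

Consider the instances with $X_0=1$ and $X_1=0$. In each phase, $X_0+X_1$ at most doubles, and doubling is possible in every phase while jobs last. Thus $\mathrm{opt}\le3n$ when $n=2^f$, and $\mathrm{opt}\ge\Gamma n/2>3\rho n$ when $n\ge2^{f+2}$.

Suppose a flat generalized plan has ratio $\rho$. For each $f$, take the largest $n$ for which its cost is at most $3\rho n$. This is a Presburger-definable function of $f$ that is at least $2^f$. But such functions grow at most linearly. ∎

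**Proposition 12.** Without reversibility, it is undecidable whether $\rho^*$ is finite, even when all instances are solvable.

*Proof.* Take a deterministic two-counter machine started at zero. We use a pool $P$, bags $c_1,c_2$ and a waste bag. Only $P$ is initially nonempty. The first action chooses one of the control states *even*, *odd*, or the initial state of the machine.

In *even* and *odd*, the only action moves an object from $P$ to the waste and switches between these two states.

In the machine, each instruction ends by taking one object from $P$. It goes to $c_j$ for an increment, and to the waste otherwise. A decrement first moves an object from $c_j$ to the waste. The zero branch of a test may be taken whether or not the counter is zero. The halting state has no instruction. After any instruction, one may *quit* for good and then empty $c_1$ and $c_2$ into the waste. However, $c_j$ cannot be emptied if the last instruction took the zero branch on $c_j$.

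The goal is $P=c_1=c_2=0$, in *even* or after quitting. Every instance is solved by choosing the right parity. A qualitative controller has the same first action on all instances, so to solve them all it must choose the machine.

With a pool of size $n$, it must then execute exactly $n$ instructions, and the last cannot be a false zero branch. It chooses this instruction before seeing $P$ empty, so it makes the same choice on all larger instances. Hence a controller that solves all instances yields an infinite faithful run of the machine. Conversely, if the machine does not halt, a controller can simulate it faithfully and quit when $P$ is empty. This takes $O(n)$ steps, while $\mathrm{opt}\ge n$. So $\rho^*$ is finite iff the machine does not halt. ∎

## 6 Conclusions

In this paper, we obtained length guarantees for generalized planning in reversible domains with baggable types. With access to the bag sizes, finitely many flat shapes come within $1+\varepsilon$ of optimal on every solvable instance. With access only to qualitative states, the loss can be any constant factor. When all instances are solvable, this factor is computable to any precision from instances of bounded size, and a controller approaching it can be synthesized. These results differ from those of Dong et al. in that the synthesis procedures are complete on their class and bound the length of the resulting plans.

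The degrees of our polynomials depend on the abstraction and are large, and we have not implemented the algorithms. The controllers of Theorem 2 use unbounded memory. Finding practical bounds, and determining whether the best ratio of finite-state controllers is computable, remain open.

## References

Bertsimas, D.; and Gamarnik, D. 1999. Asymptotically optimal algorithms for job shop scheduling and packet routing. *Journal of Algorithms* 33(2).

Bonet, B.; and Geffner, H. 2018. Features, projections, and representation change for generalized planning. In *IJCAI*.

Chen, D. Z.; Hofmann, T.; Klassen, T. Q.; and McIlraith, S. A. 2025. Satisficing and optimal generalised planning via goal regression. arXiv:2511.11095.

Cui, Z.; Liu, Y.; and Luo, K. 2021. A uniform abstraction framework for generalized planning. In *IJCAI*.

Dong, H.; Shi, Z.; Zeng, H.; and Liu, Y. 2025. An automatic sound and complete abstraction method for generalized planning with baggable types. In *AAAI*. arXiv:2501.15249.

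Eisenbrand, F.; and Weismantel, R. 2020. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms* 16(1).

Grinberg, V. S.; and Sevast'yanov, S. V. 1980. Value of the Steinitz constant. *Functional Analysis and Its Applications* 14.

Günther, E.; Maurer, O.; Megow, N.; and Wiese, A. 2013. A new approach to online scheduling: Approximating the optimal competitive ratio. In *SODA*.

Helmert, M.; Mattmüller, R.; and Röger, G. 2006. Approximation properties of planning benchmarks. In *ECAI*.

Hu, Y.; and Levesque, H. J. 2010. A correctness result for reasoning about one-dimensional planning problems. In *KR*.

Koenig, S.; Tovey, C.; and Smirnov, Y. 2003. Performance bounds for planning in unknown terrain. *Artificial Intelligence* 147.

Kosaraju, S. R. 1982. Decidability of reachability in vector addition systems. In *STOC*.

Leroux, J. 2019. Distance between mutually reachable Petri net configurations. In *FSTTCS*.

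Leroux, J.; and Sutre, G. 2005. Flat counter automata almost everywhere! In *ATVA*.

Rackoff, C. 1978. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science* 6.

Sevast'janov, S. V. 1994. On some geometric methods in scheduling theory: A survey. *Discrete Applied Mathematics* 55.

Srivastava, S.; Zilberstein, S.; Immerman, N.; and Geffner, H. 2011. Qualitative numeric planning. In *AAAI*.

Stein, K.; Jain, C.; Hoffmann, J.; and Koller, A. 2026. Provably complete generalized planning with LLMs. arXiv:2609.27105.
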